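\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm,indentfirst,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bla}{\boldsymbol\lambda}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\CP}{\mathcal C}

\title{Transition Counting Processes Beyond Slow Modulation:\\ Critical Speed and Complete Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \textit{Markov modulated Poisson process} (MMPP) is called slow if, in each phase, the event rate exceeds the rate of leaving the phase. Every stationary slow MMPP is known to have the same mean and variance of counts, at all times, as some \textit{Markovian transition counting process} (MTCP). We ask how far the modulation can be sped up before every such MTCP disappears.

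We show that the constant in the slowness condition cannot be lowered, and that each MMPP has a critical speed governed by the autocovariance of its intensity. If the autocovariance is not completely positive, the critical speed is finite and we bound it explicitly. If the autocovariance is completely positive after subtracting some positive multiple of a decaying exponential, an exactly matching finite MTCP exists at every speed. Hence, for almost every MMPP of each order, matching is possible at all speeds if and only if the autocovariance is completely positive. We illustrate the criterion with examples. They show that a positive autocovariance is not enough, and that a fixed four-phase MMPP can require arbitrarily many phases as its speed grows.
\end{abstract}

\section{Introduction}

Models of bursty traffic are often fitted through the mean and the variance of the number of arrivals in intervals of different lengths. The standard such model is the Markov modulated Poisson process (MMPP), \cite{FM}, in which a hidden finite continuous-time Markov chain (CTMC) selects the arrival rate. Asanjarani, Hautphenne and Nazarathy \cite{AHN} propose the Markovian transition counting process (MTCP) as an alternative. Its events are the jumps of a finite CTMC, which makes its inter-event times easy to handle. It is then natural to ask which variance curves are lost by using MTCPs in place of MMPPs.

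Call two stationary point processes \textit{equivalent} if their counts have the same mean and variance at all times. Nazarathy and Weiss \cite{NW} show that every MTCP is equivalent to an MMPP. The converse is proved in \cite{AN16} for two phases, and in \cite{AHN} for any number of phases, provided that the MMPP is \textit{slow}: the event rate $\lambda_i$ exceeds the exit rate $S_i$ in each phase $i$. The non-slow case is left open in \cite{AHN}. We know of no earlier example of an MMPP that is equivalent to no MTCP.

Slowness is a property of the parameters, and an MMPP that violates it may still be equivalent to one that satisfies it. We therefore ask the following question. Keep the event rates of an MMPP fixed and run its background chain $s$ times faster. \textit{At what speed does it cease to be equivalent to an MTCP, of any order, and for which MMPPs does this never happen?}

The answer involves completely positive matrices, that is, matrices $BB'$ with $B$ entrywise non-negative. Let $r$ be the autocovariance of the intensity, and call it completely positive if all matrices $(r(|t_i-t_j|))$ are. Our main result, Theorem~\ref{thm:main}, has two parts. If $r$ is not completely positive, then the critical speed is finite, with a bound inversely proportional to the distance from $r$ to the completely positive functions. If $r(t)-\delta e^{-\beta t}$ is completely positive for some $\delta,\beta>0$, then the critical speed is infinite. The cases that remain form a Lebesgue null set of parameters in each order. We also prove that the condition $\lambda_i>S_i$ cannot be relaxed to $\lambda_i>\kappa S_i$ for any $\kappa<1$.

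The reason for the criterion is as follows. A fast MMPP has an index of dispersion close to one, so a matching MTCP must jump at a nearly constant rate for most of the time. The rate cannot fall below zero, so the covariance must come from rare, high bursts, and these contribute only completely positive terms. Conversely, bursts can approximate a completely positive covariance. The main work is to turn this approximation into an identity with finitely many phases.

Our lower bounds start from the clock uncertainty relation of Prech et al.\ \cite{Prech}, which implies the overdispersion of MTCPs proved in \cite{AN22}. Our construction uses O'Cinneide's characterisation of phase-type distributions \cite{OC}. The problem of generating a given covariance with a finite CTMC goes back to Brockett \cite{Br}. Brown, Rosenthal and Zhou \cite{BRZ} realise prescribed autocovariances in discrete time through excursions from a regeneration state, and our chains have a similar shape, although they must be finite and slow. Complete positivity is known to characterise the \textit{non-centred} covariances of non-negative random fields, see Emery and Lantu\'ejoul \cite{EL}. That condition holds for every MMPP. Here it is required of the \textit{centred} covariance.

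Section~\ref{sec:MAP} collects definitions and known results. Section~\ref{sec:match} contains the main results, Section~\ref{sec:ill} illustrates them, and Section~\ref{sec:concl} concludes. One lemma is proved in the Appendix. A prime on a vector or matrix denotes transposition, and $\one$ is a column of ones.

\section{Markovian Arrival Processes and Their Covariances}\label{sec:MAP}

A Markovian arrival process (MAP) is specified by matrices $C$ and $D$, which hold the transition rates without and with an event, see \cite[Chapter XI]{As}. The phase process $X(\cdot)$ has a finite irreducible generator $Q=C+D=(q_{ij})$, stationary distribution $\bpi$ and exit rates $S_i=\sum_{j\ne i}q_{ij}$. Throughout, MAPs are time-stationary, have at least two phases and have positive rate. The \textit{rate} and the \textit{covariance function} are
$$
m=\bpi D\one,\qquad r(t)=\bpi De^{Qt}D\one-m^2,\quad t\ge0 .
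$$
The counting process satisfies
$$
\E[N(t)]=mt,\qquad \Var(N(t))=mt+2\int_0^t(t-u)\,r(u)\,du .
$$
So two MAPs are equivalent if and only if they have the same pair $(m,r)$. The pair correlation function and the limiting index of dispersion are
$$
g(t)=1+\frac{r(t)}{m^2},\qquad d^2=\lim_{t\to\infty}\frac{\Var(N(t))}{\E[N(t)]}=1+\frac2m\int_0^\infty r(u)\,du .
$$
We call a function \textit{matrix-exponential} if it has the form $\mathbf u'e^{At}\mathbf v$, with real entries and with all eigenvalues of $A$ in the open left half-plane. The covariance function of a MAP is of this kind.

The MMPP $(Q,\bla)$ is the MAP with $D=\diag(\bla)$. Its intensity is $\Lambda_t=\lambda_{X(t)}$, and $r(t)=\Cov(\Lambda_0,\Lambda_t)$. The superposition of independent MMPPs is an MMPP on the product of the phase spaces. Event rates, exit rates and covariance functions all add under superposition. The MTCP with generator $Q$ is the MAP with $C=-\diag(S_i)$. A subscript, as in MMPP$_p$, gives the order, which is the number of phases.

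\begin{proposition}\label{prop:known}
\begin{enumerate}
\item[(i)] {\rm\cite{NW}} A MAP with $C=-\diag(\bla)$ is equivalent to the MMPP $(Q,\bla)$. In particular, an MTCP is equivalent to the MMPP with the same generator and with $\lambda_i=S_i$.
\item[(ii)] {\rm\cite{AHN}} An MMPP$_p$ that is slow, meaning $\lambda_i>S_i$ for all $i$, is equivalent to an MTCP$_{2p}$.
\end{enumerate}
\end{proposition}

Part (i) is stated in \cite{NW} for MTCPs. The same proof applies, since $D=Q+\diag(\bla)$ gives $\bpi D=\bpi\,\diag(\bla)$ and $D\one=\bla$.

\begin{definition}
An MMPP is \textbf{matchable} if it is equivalent to an MTCP of some finite order. The \textbf{critical speed} of the MMPP $(Q,\bla)$ is
$$
s^*=\sup\{s>0:\ (sQ,\bla)\text{ is matchable}\},\qquad \sup\emptyset=0 .
$$
\end{definition}

The MMPP $(sQ,\bla)$ has rate $m$ and covariance function $r(st)$. Suppose that it is matchable, and so equivalent to an MMPP $(\bar Q,\bar{\bla})$ with $\bar\lambda_i=\bar S_i$. For $0<a<1$, the MMPP $(asQ,\bla)$ is then equivalent to the slow MMPP $(a\bar Q,\bar{\bla})$. Hence $(sQ,\bla)$ is matchable for all $s<s^*$ and for no $s>s^*$. In this notation, the result of \cite{AHN} says that $s^*\ge\min_i\lambda_i/S_i$.

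\begin{definition}
A function $k$ on $[0,\infty)$ is \textbf{completely positive}, written $k\in\CP$, if for all $n$ and all real $t_1,\dots,t_n$ the matrix $(k(|t_i-t_j|))$ equals $BB'$ for some entrywise non-negative, possibly rectangular, $B$. It is \textbf{strictly completely positive} if $k(t)-\delta e^{-\beta t}$ is completely positive for some $\delta,\beta>0$.
\end{definition}

The completely positive matrices of a given order form a closed convex cone, see \cite{BS}. Therefore $\CP$ is a convex cone of non-negative functions, closed under pointwise limits and under rescaling of time. It contains $\E[Y_0Y_t]$ for every bounded stationary process $Y\ge0$, and $\int y(u)y(u+t)\,du$ for every square-integrable $y\ge0$. In particular it contains $(x-t)_+$ for each $x>0$. It thus contains every convex matrix-exponential function $\varphi$, because $\varphi(t)=\int_0^\infty(x-t)_+\varphi''(x)\,dx$. We write
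$$
\Delta(r)=\inf_{k\in\CP}\ \sup_{t\ge0}|r(t)-k(t)| ,
$$
which is positive exactly when $r\notin\CP$.

\section{Matching MTCPs and Non-Slow MMPPs}\label{sec:match}

We begin with three constraints that hold for MTCPs of every order.

\begin{proposition}\label{prop:ineq}
For every MTCP and every $t\ge0$:
\begin{enumerate}
\item[(i)] $g(t)\ge 1/d^4$,
\item[(ii)] $d^2\,g(t)\,\big(g(0)+g(t)\big)\ge2$,
\item[(iii)] $\Delta(r)\le 2m^2(d^2-1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the equivalent MMPP with $\lambda_i=S_i$. We first derive
\begin{equation}\label{eq:cur}
m\,\E[1/\Lambda_0]\le d^2 ,
\end{equation}
which is a case of the clock uncertainty relation of \cite{Prech}. Let $\mathbf h=\int_0^\infty(e^{Qu}-\one\bpi)\bla\,du$, so that $Q\mathbf h=m\one-\bla$. Using $\bpi Q=0$, we have
$$
2\int_0^\infty r(u)\,du=-2\sum_i\pi_ih_i(Q\mathbf h)_i=\sum_i\pi_i\sum_{j\ne i}q_{ij}(h_j-h_i)^2 .
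$$
Since $\sum_i\pi_iS_i=m$ and $\bpi Q\mathbf h=0$, the Cauchy--Schwarz inequality in $j$ gives
$$
md^2=\sum_i\pi_i\sum_{j\ne i}q_{ij}(1+h_j-h_i)^2\ \ge\ \sum_i\pi_i\frac{\big(S_i+(Q\mathbf h)_i\big)^2}{S_i}=m^2\sum_i\frac{\pi_i}{S_i}.
$$
This is \eqref{eq:cur}. Equality holds when each phase has a single successor.

Now put $x=\Lambda_0/m$ and $y=\Lambda_t/m$. These variables have the same distribution, with $\E[x]=1$, $\E[x^2]=g(0)$, $\E[xy]=g(t)$ and $\E[1/x]\le d^2$.

For (i), H\"older's inequality gives $1\le\E[xy]\,\E[1/x]\,\E[1/y]\le g(t)d^4$.

For (ii), let $w=x+y$. The Cauchy--Schwarz and H\"older inequalities give
$$
2d^2g(t)\ge\E\Big[\frac w{xy}\Big]\E[xy]\ge\big(\E\sqrt w\big)^2\ge\frac{(\E w)^3}{\E[w^2]}=\frac4{g(0)+g(t)} .
$$

For (iii), let $\psi(x)=(x-1)^2/x$, so that $\E[\psi(x)]\le d^2-1$. We claim that for all positive numbers $x,y$,
$$
\big|(x-1)(y-1)-(x-1)_+(y-1)_+\big|\le\psi(x)+\psi(y).
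$$
If $x,y\ge1$, the left side is zero. If $x,y\le1$, the claim follows from $\psi(x)\ge(x-1)^2$. Otherwise we may take $x=1+a$ and $y=1-b$ with $a>0$ and $0<b<1$. Then
$$
\psi(x)+\psi(y)\ge\frac{(a+b)^2}{2+a-b}=ab+\frac{a^2(1-b)+b^2(1+a)}{2+a-b}\ge ab .
$$
Taking expectations, with $U_t=(\Lambda_t-m)_+$, we obtain
\begin{equation}\label{eq:U}
\big|r(t)-\E[U_0U_t]\big|\le2m^2(d^2-1).
\end{equation}
The function $\E[U_0U_t]$ belongs to $\CP$, and (iii) follows.
\end{proof}

\begin{remark}\label{re:sharp}\rm
Part (i) is sharp for each value of $d^2>1$. Fix $t>0$ and $0<\rho<1$. For large $n$, let $\ell=\lceil\rho n\rceil$ and consider a one-way cycle made of, in this order: a block $F$ of $n-\ell$ phases with exit rate $n^2$, one phase with rate $n^{-1/4}$, $\ell$ phases with rate $\rho$, and one more phase with rate $n^{-1/4}$. The mean cycle time is $\tau\sim n$, and $\pi_iS_i=1/\tau$. So $m\to1$, and equality in \eqref{eq:cur} gives $d^2\to1/\rho$.

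Split $m^2g(t)=\E[\Lambda_0\Lambda_t]$ according to whether $X(0)$ and $X(t)$ lie in $F$. If neither does, the contribution is at most $\rho^2$. If only $X(0)$ does, it is at most $(n/\tau)(1+\rho t)n^{-1/4}$. By time reversal, the same bound holds if only $X(t)$ does. If both do, the chain has either stayed in $F$ or gone round the cycle, and the contribution is at most $(n^3/\tau)\big(2^ne^{-n^2t/2}+(\rho t)^\ell/\ell!\big)$. With (i), this gives $g(t)\to\rho^2=\lim 1/d^4$.
\end{remark}

Part (ii) shows that the constant in the definition of a slow MMPP is the best possible.

\begin{theorem}\label{thm:slow}
For every $\kappa<1$ there is an MMPP that satisfies $\lambda_i>\kappa S_i$ in all phases and is not matchable.
\end{theorem}

\begin{proof}
Fix $m$ with $\max(\kappa,0)<m<1$. For $p\ge3$, let the phase move from $j$ to $j+1$ in $\mathbb Z_p$ at rate $1$. Set $\omega=2\pi/p$ and $\lambda_j=m(1+\varepsilon\cos j\omega)$. The vector $(e^{\mathrm ij\omega})_j$ is an eigenvector of $Q$ with eigenvalue $e^{\mathrm i\omega}-1$. Hence, with $v=\varepsilon^2/2$,
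\begin{equation}\label{eq:cycle}
r(t)=m^2v\,e^{-(1-\cos\omega)t}\cos(t\sin\omega),\qquad\int_0^\infty r(u)\,du=\frac{m^2v}2 .
\end{equation}
So $d^2=1+mv$ and $g(0)=1+v$. At $t=\pi/\sin\omega$ we have $g(t)=1-\zeta v$, where $\zeta=e^{-\pi\tan(\pi/p)}$. At this lag,
$$
\tfrac12d^2g(t)\big(g(0)+g(t)\big)=1+\Big(m-\frac{3\zeta-1}2\Big)v+O(v^2).
$$
Choose $p$ so large that $(3\zeta-1)/2>m$. For small $\varepsilon>0$, Proposition~\ref{prop:ineq}(ii) is violated, while $\lambda_j\ge m(1-\varepsilon)>\kappa S_j$.
\end{proof}

We now turn to existence. When the background chain is reversible, the classical interlacing argument for completely monotone renewal densities gives an explicit match. For two-phase MAPs that share their rate and variance curve, see also \cite{AnNi}.

\begin{proposition}\label{prop:rev}
Let $m>0$ and $r(t)=\sum_{k=1}^na_ke^{-\theta_kt}$, where $n\ge1$, $a_k>0$ and the $\theta_k>0$ are distinct. Then $(m,r)$ is the pair of a slow MMPP$_{n+1}$ whose transition rates are all positive. In particular, an MMPP$_p$ with reversible $Q$ is equivalent, at every speed, to an MTCP of order at most $2p$.
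\end{proposition}

\begin{proof}
Let $H(z)=m/z+m^{-1}\sum_ka_k/(z+\theta_k)$ be the Laplace transform of $m+r/m$. It is strictly decreasing on each real interval without poles. So $1+H$ has $n+1$ simple zeros $-\mu_j<0$, one between each pair of consecutive poles and one to the left of all poles. The function $H/(1+H)$ vanishes at infinity, equals $1$ at $0$, and has residue $-1/H'(-\mu_j)>0$ at $-\mu_j$. It therefore equals $\sum_jw_j\mu_j/(z+\mu_j)$ for a positive probability vector $(w_j)$.

The renewal process with this hyperexponential inter-event distribution has renewal density $m+r/m$, and hence has the pair $(m,r)$. It is the MAP with $C=-\diag(\mu_i)$ and $D_{ij}=\mu_iw_j$. By Proposition~\ref{prop:known}(i), it is equivalent to the MMPP with $\lambda_i=\mu_i$ and $S_i=\mu_i(1-w_i)<\lambda_i$.

For reversible $Q$, the spectral theorem shows that $r(st)$ either has the stated form with $n\le p-1$, or is zero. In the first case we apply Proposition~\ref{prop:known}(ii). In the second we use a Poisson process, which is an MTCP$_2$.
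\end{proof}

For the general case we superpose three MMPPs, supplied by the next lemma. Let $\mathcal R_\varepsilon$ be the set of covariance functions of MMPPs that have rate less than $\varepsilon$ and satisfy $\lambda_i\ge S_i$ for all $i$. For $\gamma>0$, put $\|f\|_\gamma=\sup_{t\ge0}e^{\gamma t}|f''(t)|$.

\begin{lemma}\label{lem:blocks}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] Let $\beta>0$. For all small $\theta>0$, the set $\mathcal R_\varepsilon$ contains a function $a_\theta e^{-\beta t}-b_\theta e^{-\theta t}$ with $b_\theta>0$. Moreover, $a_\theta\to0$ as $\theta\to0$.
\item[(ii)] Let $k(t)=\mathbf u'e^{At}\mathbf v$ be completely positive, where all eigenvalues of $A$ have real part less than $-\gamma<0$. Then $\inf_{f\in\mathcal R_\varepsilon}\|f-k\|_\gamma=0$.
\item[(iii)] Let $\varphi$ be matrix-exponential with $\varphi''>0$ on $[0,\infty)$. If $\varphi''(t)=ae^{-\theta t}+O(e^{-\gamma t})$ for some $a>0$ and $\gamma>\theta>0$, then $\varphi\in\mathcal R_\varepsilon$.
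\end{enumerate}
\end{lemma}

The proof is given in the Appendix. Part (ii) approximates the target, and part (iii) realises a convex remainder exactly. Part (i) links the two. Its slowly decaying negative term leaves a remainder that is convex and has a dominant real pole, whatever the spectrum of the target.

\begin{theorem}\label{thm:main}
Consider an MMPP with rate $m$, covariance function $r$ and critical speed $s^*$.
\begin{enumerate}
\item[(i)] If $r$ is not completely positive, then
$$
s^*\le\frac{4m}{\Delta(r)}\int_0^\infty r(u)\,du<\infty .
$$
\item[(ii)] If $r$ is strictly completely positive, then $s^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), note that changing the speed to $s$ leaves $m$ and $\Delta(r)$ unchanged, and gives $d^2-1=2(ms)^{-1}\int_0^\infty r(u)\,du$. The bound follows from Proposition~\ref{prop:ineq}(iii).

For (ii), the function $r(st)$ is strictly completely positive for each $s>0$, so it suffices to treat $s=1$. Write $r(t)=k(t)+\delta e^{-\beta t}$ with $k\in\CP$ and $\delta,\beta>0$. Then $k(t)=\mathbf u'e^{At}\mathbf v$ is matrix-exponential. Choose $\gamma\in(0,\beta)$ such that all eigenvalues of $A$ have real part less than $-\gamma$, and put $\varepsilon=m/3$.

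By Lemma~\ref{lem:blocks}(i), there is $\theta\in(0,\gamma)$ such that $\mathcal R_\varepsilon$ contains
$$
r_1(t)=a_\theta e^{-\beta t}-b_\theta e^{-\theta t},\qquad a_\theta\le\delta,\quad b_\theta>0 .
$$
By Lemma~\ref{lem:blocks}(ii), there is then $r_2\in\mathcal R_\varepsilon$ with $\|r_2-k\|_\gamma\le b_\theta\theta^2/2$. The remainder
$$
r_3(t)=r(t)-r_1(t)-r_2(t)=b_\theta e^{-\theta t}+(\delta-a_\theta)e^{-\beta t}+k(t)-r_2(t)
$$
is matrix-exponential and satisfies
$$
r_3''(t)\ge b_\theta\theta^2\big(e^{-\theta t}-\tfrac12e^{-\gamma t}\big)>0,\qquad r_3''(t)=b_\theta\theta^2e^{-\theta t}+O(e^{-\gamma t}).
$$
By Lemma~\ref{lem:blocks}(iii), $r_3\in\mathcal R_\varepsilon$.

Superpose three independent MMPPs that realise $r_1,r_2,r_3$. The result has covariance function $r$, has rate $m_0<m$, and satisfies $\lambda_i\ge S_i$. Adding $m-m_0$ to every event rate gives a slow MMPP with the pair $(m,r)$. Proposition~\ref{prop:known}(ii) completes the proof.
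\end{proof}

The constant $4$ in (i) cannot be reduced. Indeed, the MMPPs associated with Remark~\ref{re:sharp} have $s^*\ge1$ and $\Delta(r)\ge-r(t)\to1-\rho^2$, while $m\int_0^\infty r\to(1-\rho)/(2\rho)$. The ratio of these two limits tends to $4$ as $\rho\to1$.

The two parts of Theorem~\ref{thm:main} are complementary in the following precise senses.

\begin{corollary}\label{cor:iff}
\begin{enumerate}
\item[(i)] An MMPP has a completely positive covariance function if and only if its superposition with every independent MMPP$_2$ with $\lambda_1\ne\lambda_2$ has infinite critical speed.
\item[(ii)] Let $p\ge2$. For Lebesgue-almost all parameters $\big((q_{ij})_{i\ne j},\bla\big)\in(0,\infty)^{p^2}$, the MMPP$_p$ is matchable at every speed if and only if its covariance function is completely positive.
\end{enumerate}
\end{corollary}

\begin{proof}
The MMPP$_2$ in (i) have exactly the covariance functions $\delta e^{-\beta t}$ with $\delta,\beta>0$. So (i) follows from Theorem~\ref{thm:main} and the fact that $\CP$ is closed.

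For (ii), we must show that the parameters for which $r$ is completely positive, but not strictly so, form a null set. The Laplace transform of $r$ is $R/P$, where $P(z)=\det(zI-Q)/z$ is monic of degree $p-1$, its zeros lie in the open left half-plane, and $\deg R\le p-2$. The map from the parameters to the coefficients of $(P,R)$ in $\mathbb R^{2p-2}$ is rational and smooth. By Proposition~\ref{prop:rev}, its range contains a non-empty open set. By Sard's theorem its Jacobian has rank $2p-2$ somewhere, and hence outside a proper algebraic subset. Preimages of null sets are therefore null, and we may work with the pairs $(P,R)$.

Among pairs in which $P$ has all its zeros in the open left half-plane, those giving a completely positive function form a relatively closed set. Those giving a strictly completely positive function form a $\sigma$-compact set. So their difference is measurable.

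Fix $P$. The polynomials $R$ that give a completely positive function form a convex set $K_P$, whose boundary is null. Suppose that $R$ is an interior point. Then $K_P$ contains a non-zero element. The rational Laplace transform of a non-zero, non-negative function has a real pole, so $P$ has a real zero $-\beta$. Thus $e^{-\beta t}$ also has a transform with denominator $P$, and a small multiple of it can be subtracted without leaving $K_P$. Hence interior points give strictly completely positive functions, and Fubini's theorem finishes the proof.
\end{proof}

\section{Illustration of the Criterion}\label{sec:ill}

We start with the MMPP$_2$ used in \cite{AHN}, which has $q_{12}=q_{21}=5$, $\lambda_1=10$ and $\lambda_2=40$. It is slow only at speeds $s<2$. At speed $s=24$ it has $m=25$ and $r(t)=225e^{-240t}$. In the proof of Proposition~\ref{prop:rev} we find $1+H(z)=(z+24)(z+250)/\big(z(z+240)\big)$. This gives the equivalent slow MMPP$_2$ with
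$$
\lambda_1=24,\qquad\lambda_2=250,\qquad q_{12}=\frac{120}{113},\qquad q_{21}=\frac{27000}{113},
$$
and so an equivalent MTCP$_4$. The symmetric modulation has been replaced by bursts that occupy a fraction $1/226$ of the time.

Every two-phase chain is reversible, so three phases are needed for a failure. Take the one-way cycle on three phases with unit rates and $\bla=(1,0,0)'$. Here $m=1/3$ and $r(t)=\frac29e^{-3t/2}\cos(\sqrt3t/2)$. We have $\int_0^\infty r=1/9$ and $\Delta(r)\ge-r(2\pi/\sqrt3)$, so Theorem~\ref{thm:main}(i) gives $s^*\le\frac23e^{\sqrt3\pi}<154$. In order three there is a simple classification with no exceptional set.

\begin{proposition}
An MMPP$_3$ is matchable at every speed if and only if $r(t)\ge0$ for all $t$.
\end{proposition}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}(i). For sufficiency, let $r\ge0$. We may assume that $\bla$ is not constant, so that $r'(0)=-\frac12\sum_{i\ne j}\pi_iq_{ij}(\lambda_j-\lambda_i)^2<0$. A damped cosine changes sign, so the non-zero eigenvalues $-\alpha\ge-\beta$ of $Q$ are real. Put
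$$
y(u)=\int_0^ue^{-\alpha x-\beta(u-x)}\,dx,\qquad k(t)=\int_0^\infty y(u)y(u+t)\,du .
$$
Then $k\in\CP$, $k(0)>0$ and $k'(0)=0$. The functions $k$ and $e^{-\alpha t}$ span the solutions of $f''+(\alpha+\beta)f'+\alpha\beta f=0$. Hence $r(t)=\delta e^{-\alpha t}+bk(t)$ with $\delta=-r'(0)/\alpha>0$. If $b\ge0$, then $r$ is strictly completely positive.

Suppose that $b<0$. If $\alpha=\beta$, then $k$ is a positive multiple of $(1+\alpha t)e^{-\alpha t}$, which contradicts $r\ge0$. If $\alpha<\beta$, then $k$ is a positive multiple of $\beta e^{-\alpha t}-\alpha e^{-\beta t}$. So $e^{-\beta t}$ has a positive coefficient in $r$, and $e^{-\alpha t}$ has a non-negative one because $r\ge0$. Again $r$ is strictly completely positive, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

This classification does not extend to all orders.

\begin{proposition}
There is an MMPP with $r(t)>0$ for all $t$ and with finite critical speed.
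\end{proposition}

\begin{proof}
Horn's matrix $M$, the circulant with first row $(1,-1,1,1,-1)$, satisfies $\mathbf x'M\mathbf x\ge0$ for all $\mathbf x\ge0$, see \cite{BS}. Consequently, for every $k\in\CP$ and $h>0$,
\begin{equation}\label{eq:horn}
5k(0)-8k(h)+6k(2h)+4k(3h)-2k(4h)\ge0 .
\end{equation}
Take the one-way cycle on $\mathbb Z_p$ with rate $1/\sin(2\pi/p)$ and $\lambda_j=1+\cos(2\pi j/p)$. By \eqref{eq:cycle}, its covariance function is $\frac12e^{-\tau t}\cos t$ with $\tau=\tan(\pi/p)$. Superposing a suitable MMPP$_2$ gives
$$
r(t)=\tfrac12e^{-\tau t}(1.1+\cos t)>0 .
$$
For $k=r$ and $h=2\pi/5$, the left side of \eqref{eq:horn} tends to $\frac52(2.1-\sqrt5)<0$ as $p\to\infty$. So $r\notin\CP$ for large $p$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

Slow MMPP$_p$ and reversible MMPP$_p$ can be matched with at most $2p$ phases. Our last example shows that no bound in terms of $p$ is possible in Theorem~\ref{thm:main}(ii).

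\begin{proposition}
Consider the MMPP on $\mathbb Z_4$ with $q_{j,j+1}=2$, $q_{j,j+2}=1$, $q_{j,j+3}=0$ and $\bla=(3,0,1,0)'$. It is matchable at every speed $s$, but the least order of an equivalent MTCP tends to infinity with $s$.
\end{proposition}

\begin{proof}
We have $\lambda_j=1+(-1)^j+\cos(\pi j/2)$, and the non-zero eigenvalues of $Q$ are $-4$ and $-4\pm2\mathrm i$. This gives $r(t)=e^{-4t}(1+\frac12\cos2t)$ and $r''(t)\ge6e^{-4t}$. So $r(t)-\frac14e^{-4t}$ is convex, and $s^*=\infty$.

Suppose that MTCPs of one order $n$ match this MMPP along speeds $s_k\to\infty$. Their indices of dispersion tend to $1$. After rescaling time by $s_k$, inequality \eqref{eq:U} provides irreducible generators $Q_k$ of order $n$, rows $\boldsymbol\mu_k\ge0$ and columns $\mathbf u_k\ge0$ such that
$$
f_k(t)=\boldsymbol\mu_ke^{Q_kt}\mathbf u_k\longrightarrow r(t)\qquad\text{uniformly in }t .
$$
For large $k$ we have $\mathbf u_k\ne0$, so $H_k=\diag\big((I-Q_k)^{-1}\mathbf u_k\big)$ has a positive diagonal. The matrix $T_k=H_k^{-1}(Q_k-I)H_k$ has non-negative off-diagonal entries and $T_k\one=-H_k^{-1}\mathbf u_k\le0$. Hence $P_k=e^{T_k}$ is substochastic. With $\bal_k=\boldsymbol\mu_kH_k\ge0$, we have $\bal_kP_k^j\one=\int_j^\infty e^{-t}f_k(t)\,dt$ for all integers $j\ge0$. The case $j=0$ shows that the $\bal_k$ are bounded. Passing to a subsequence, we obtain non-negative limits $\bal$ and $P$ with
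$$
\bal P^j\one=\int_j^\infty e^{-t}r(t)\,dt=\frac{e^{-5j}}5+\mathrm{Re}\,\frac{e^{(-5+2\mathrm i)j}}{2(5-2\mathrm i)} .
$$
Delete the indices that cannot be reached from the support of $\bal$. For each remaining index $i$ there is $\ell$ with $(\bal P^\ell)_i>0$, so $(P^j\one)_i=O(\bal P^{\ell+j}\one)=O(e^{-5j})$. Thus $P$ has spectral radius $e^{-5}$ and has $e^{-5+2\mathrm i}$ as an eigenvalue. By the Perron--Frobenius theorem, $e^{2\mathrm i}$ must then be a root of unity, which is false.
\end{proof}

The last step is the familiar obstruction to non-negative realisations, which Peralta \cite{Pe} also uses for rational arrival processes.

\section{Conclusion and Open Problems}\label{sec:concl}

Even at the level of the first two moments of counts, MTCPs are strictly less expressive than MMPPs, and the slowness condition of \cite{AHN} has the optimal constant. For a given MMPP, strict complete positivity of the covariance function guarantees an exact match at every speed, and failure of complete positivity rules out a match at high speeds. This decides whether the critical speed is infinite for all reversible MMPPs, for all MMPPs of order at most three, and for almost all MMPPs of each higher order.

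We have not decided the general boundary case, in which $r$ is completely positive but not strictly so. Can such an MMPP have a finite critical speed? We also give only bounds on a finite critical speed, and its exact value is unknown even for the three-phase cycle. Finally, it would be useful to know how quickly the least order of a matching MTCP can grow with the speed.

\section*{Appendix}

\textbf{Proof of Lemma~\ref{lem:blocks}.} We use two elementary facts.

First, consider an MMPP with phases $\{0\}\cup E$. Let $T$ be the restriction of $Q$ to $E$, and let $\boldsymbol\xi$ be the row of rates from $0$ into $E$. Put $f_x=\lambda_x-\lambda_0$ and $\bar f=\sum_{x\in E}\pi_xf_x$. The vector with entries $(e^{Qt}\bla)_x-(e^{Qt}\bla)_0$, $x\in E$, solves the linear differential equation with matrix $T-\one\boldsymbol\xi$ and initial value $\mathbf f$. Therefore
\begin{equation}\label{eq:hub}
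r(t)=\sum_{x\in E}\pi_x(f_x-\bar f)\big(e^{(T-\one\boldsymbol\xi)t}\mathbf f\big)_x .
\end{equation}

Second, suppose that $(\mathbf u_n,A_n,\mathbf v_n)\to(\mathbf u,A,\mathbf v)$ in a fixed dimension, and that all eigenvalues of $A$ have real part less than $-\gamma$. Then
\begin{equation}\label{eq:cont}
\big\|\mathbf u_n'e^{A_nt}\mathbf v_n-\mathbf u'e^{At}\mathbf v\big\|_\gamma\to0 .
\end{equation}
This follows from Cauchy's formula for the matrix exponential, on a fixed contour in $\{\mathrm{Re}\,z<-\gamma\}$ that surrounds the spectrum of $A$.

\medskip
\textit{Part (i).} Let $\nu=\theta/2<\beta/2$ and
$$
Q=\begin{pmatrix}-(\beta-\nu)&\beta-\nu&0\\ \nu&-2\nu&\nu\\ \nu&0&-\nu\end{pmatrix},\qquad
\bla=\begin{pmatrix}\beta+\nu\\2\nu\\3\nu\end{pmatrix}.
$$
Then $\lambda_i\ge S_i$ and $\bpi=(2\nu,\ \beta-\nu,\ \beta-\nu)/(2\beta)$. So both $m$ and $r(0)$ are $O(\nu)$. The eigenvalues of $Q$ are $0$, $-\beta$ and $-2\nu$. Right and left eigenvectors for $-2\nu$ are
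$$
\mathbf v=\Big(1,\ \frac{\beta-3\nu}{\beta-\nu},\ -1\Big)',\qquad\mathbf w'=(0,1,-1).
$$
We compute $\bpi\,\diag(\bla)\mathbf v=\nu(\beta-\nu)/(2\beta)$, $\mathbf w'\bla=-\nu$ and $\mathbf w'\mathbf v=2(\beta-2\nu)/(\beta-\nu)$. The coefficient of $e^{-\theta t}$ in $r$ is therefore
$$
-b_\theta=\frac{(\bpi\,\diag(\bla)\mathbf v)(\mathbf w'\bla)}{\mathbf w'\mathbf v}=-\frac{\nu^2(\beta-\nu)^2}{4\beta(\beta-2\nu)}<0 .
$$
The coefficient of $e^{-\beta t}$ is $a_\theta=r(0)+b_\theta=O(\nu)$.

\medskip
\textit{Part (ii).} We make three successive approximations. Choose $\gamma_1>\gamma$ such that the eigenvalues of $A$ have real part less than $-\gamma_1$. For $h>0$, let $p_j(t)=e^{-t/h}(t/h)^j/j!$ and consider the Sz\'asz--Mirakyan approximation
$$
k_h(t)=\sum_{j\ge0}k(jh)\,p_j(t)=\mathbf u'\exp\Big(t\,\frac{e^{Ah}-I}h\Big)\mathbf v .
$$
By \eqref{eq:cont}, $\|k_h-k\|_\gamma\to0$ as $h\to0$. Fix a small $h$ that also satisfies $(1-e^{-\gamma_1h})/h>\gamma$. In particular, $1/h>\gamma$.

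Next, let
$$
k_{h,n}(t)=\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)k(jh)\,p_j(t).
$$
Then $k_h-k_{h,n}=\sum_jc_jp_j$, where $|c_j|\le j|k(jh)|/n\le Ln^{-1}e^{-\gamma_1jh}$ for a constant $L$ that does not depend on $n$. Since $p_j'=(p_{j-1}-p_j)/h$, with $p_{-1}=0$, we get
$$
\big|(k_h-k_{h,n})''(t)\big|=h^{-2}\Big|\sum_j(c_{j+2}-2c_{j+1}+c_j)p_j(t)\Big|\le\frac{4L}{nh^2}\exp\Big(-t\,\frac{1-e^{-\gamma_1h}}h\Big).
$$
Thus $\|k_h-k_{h,n}\|_\gamma\to0$ as $n\to\infty$. Fix a large $n$.

Finally, complete positivity provides numbers $y_{i\ell}\ge0$ with
$$
k(|i-j|h)=\sum_{\ell=1}^Jy_{i\ell}\,y_{j\ell},\qquad1\le i,j\le n .
$$
Let $E=\{1,\dots,n\}\times\{1,\dots,J\}$. From phase $0$ the chain enters each phase $(1,\ell)$ at rate $\nu$. It then moves along $(1,\ell),\dots,(n,\ell),0$, taking each step at rate $1/h$. Set
$$
\lambda_0=J\nu,\qquad f_{(i,\ell)}=\frac1h+\frac{y_{i\ell}}{\sqrt{\nu nh}},\qquad\lambda_x=\lambda_0+f_x\quad(x\in E).
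$$
Every event rate is at least the corresponding exit rate. We have $\pi_x=\pi_0\nu h$ for $x\in E$. Hence, as $\nu\to0$, we have $\pi_0\to1$, and both $\bar f$ and the rate of the MMPP are $O(\sqrt\nu)$. The ingredients of \eqref{eq:hub} satisfy
$$
\frac{\pi_x(f_x-\bar f)}{\sqrt\nu}\to\frac{h\,y_x}{\sqrt{nh}},\qquad T-\one\boldsymbol\xi\to T,\qquad\sqrt\nu\,f_x\to\frac{y_x}{\sqrt{nh}} .
$$
The only eigenvalue of $T$ is $-1/h<-\gamma$. By \eqref{eq:cont}, the covariance function converges in $\|\cdot\|_\gamma$ to
$$
\frac1n\,\mathbf y'e^{Tt}\mathbf y=\frac1n\sum_{j=0}^{n-1}p_j(t)\sum_{i=1}^{n-j}\sum_{\ell=1}^Jy_{i\ell}\,y_{i+j,\ell}=k_{h,n}(t).
$$
For small $\nu$ it belongs to $\mathcal R_\varepsilon$, which proves (ii).

\medskip
\textit{Part (iii).} We use O'Cinneide's theorem \cite{OC} in the following form. Suppose that a probability density on $(0,\infty)$ is continuous and strictly positive, and that its Laplace transform is rational with a unique pole of maximal real part. Then the distribution is of phase type. That is, its survival function is $\bal e^{Wt}\one$ for a probability vector $\bal$ and a finite transient subgenerator $W$.

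Let $\chi(t)=-\varphi'(t)=\int_t^\infty\varphi''(x)\,dx>0$. The ratio $\varphi''/\chi$ is continuous and positive on $[0,\infty)$, and it tends to $\theta$. So there is $\sigma\in(0,\theta)$ with $\varphi''>\sigma\chi$ everywhere. Then $e^{\sigma t}\chi(t)/\chi(0)$ is a survival function, with the positive density
$$
\frac{e^{\sigma t}\big(\varphi''(t)-\sigma\chi(t)\big)}{\chi(0)}=\frac{a(1-\sigma/\theta)}{\chi(0)}\,e^{-(\theta-\sigma)t}+O\big(e^{-(\gamma-\sigma)t}\big).
$$
O'Cinneide's theorem gives a representation $(\bal,W)$ on a finite set $E$, and we may assume that every phase is reachable from the support of $\bal$. With $V=W-\sigma I$, we obtain
$$
\chi(t)=\chi(0)\,\bal e^{Vt}\one,\qquad\varphi(t)=\chi(0)\,\bal(-V)^{-1}e^{Vt}\one,\qquad-V\one\ge\sigma\one .
$$
For $0<\nu<\sigma$, the matrix
$$
Q=\begin{pmatrix}-\nu&\nu\bal\\-V\one-\nu\one&V+\nu\one\bal\end{pmatrix}
$$
is therefore an irreducible generator on $\{0\}\cup E$. The term $\nu\one\bal$ is included so that $T-\one\boldsymbol\xi=V$ in \eqref{eq:hub}. The balance equations give $(\pi_x)_{x\in E}=\nu\bal(-V)^{-1}$, and so $\pi_0=1-\nu\varphi(0)/\chi(0)$. Set
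$$
K=\sqrt{\frac{\chi(0)}{\nu\pi_0}},\qquad\lambda_0=\nu,\qquad\lambda_x=\nu+K\quad(x\in E).
$$
Then $f_x-\bar f=K\pi_0$, and \eqref{eq:hub} yields
$$
r(t)=K^2\pi_0\,\nu\,\bal(-V)^{-1}e^{Vt}\one=\varphi(t).
$$
As $\nu\to0$, we have $K\to\infty$, while the exit rates stay bounded and $S_0=\lambda_0$. The rate of the MMPP is $\nu+K(1-\pi_0)=O(\sqrt\nu)$. Taking $\nu$ small shows that $\varphi\in\mathcal R_\varepsilon$. \hfill$\square$

\end{document}
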